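# The Optimal Trade-off Between Rank and Measurements in Joint Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how few measurements identify the row support of a $k$-row-sparse $n\times r$ matrix with Gaussian nonzeros, when both the sensing matrix and the algorithm may be chosen freely. For $\log n\ll k\le n^{o(1)}$ and rank $r\sim c\log n$, there is a sharp threshold at $m=\alpha(c)k$, where $\alpha$ is given by an explicit integral equation. Above the threshold, a fixed number of row thresholding steps succeeds for a Gaussian matrix with suitably scaled columns, even with noise. Below it, every algorithm fails for every real sensing matrix, even without noise. There is a critical rank: $\alpha(c)=1$ for $c\le c_*\approx0.94$, and $\alpha(c)<1$ for $c>c_*$. The standard Gaussian ensemble is suboptimal, since it needs $c>2$ to reach a ratio $m/k$ below one.

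*Keywords:* Compressed Sensing, Multiple Measurement Vectors, Rank Aware, Thresholding, Support Recovery, Phase Transition

## 1. Introduction

Observing more signals with a common support allows each of them to be measured fewer times. The theory of rank awareness quantifies this exchange for particular algorithms and particular random matrices. It leaves open what the best possible exchange is, and whether an operation as simple as thresholding can attain it.

This paper answers both questions for very sparse Gaussian signals whose rank is proportional to $\log n$. We give a sensing matrix and a thresholding algorithm, and then prove that no other matrix and algorithm can use asymptotically fewer measurements.

### 1.1. Row-sparse Approximation and Support Identification

Let $X\in\mathbb R^{n\times r}$ have row support $S$, chosen uniformly among the $k$-subsets of $[n]=\{1,\dots,n\}$, and i.i.d. $\mathcal N(0,1)$ nonzero entries. We observe

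$$Y=AX+\sigma Z,\tag{1}$$

where $\sigma\ge0$, $Z$ is an independent standard Gaussian matrix, and $A\in\mathbb R^{m\times n}$ is known and independent of $(X,Z)$. We write $A_j$ for a column of $A$, $A_S$ for a column submatrix, and $A^*$ for the transpose. Given $A$ and $S$, the columns of $Y$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=\sigma^2I+A_SA_S^*$.

The task is to identify $S$. This can be possible when $m<k$, although the nonzero values are then undetermined. We let $n\to\infty$ with

$$\log n=o(k),\qquad \log k=o(\log n),\qquad r/\log n\to c\in(0,\infty).\tag{2}$$

Gaussian nonzeros, exact support identification and ranks proportional to $\log n$ are also the setting of the experiments of Blanchard, Leedy and Wu [1].

### 1.2. Rank Awareness

When $r=k$, MUSIC recovers $X$ from $k+1$ noiseless measurements [2]. Rank aware pursuits and subspace methods address the case $r<k$ [3, 4, 5]. For Gaussian $A$, Blanchard and Davies [6] showed that $Ck(1+\log(n)/r)$ measurements suffice for rank aware pursuits. In [1] the same bound, up to a dynamic range factor, is obtained for one step of rank aware thresholding. That paper also gives evidence for the conjecture that thresholding explains the rank awareness of more elaborate algorithms.

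Information theoretic bounds appear in [7], and Jin and Rao [8] found the sharp threshold for noisy measurements with $k$ and $r$ fixed. For uncorrelated sources, supports larger than $m$ can be identified [9, 10, 11]. With random columns, a rank of order $(k/m)^2$ times logarithmic factors suffices [11]. When each signal has its own Gaussian matrix, the order $(k/m)^2\log n$ is necessary and sufficient [12]. Bounds and scaling laws for a related random access model are given in [13]. These results do not determine the optimal ratio $m/k$ under (2), or the rank at which it first drops below one.

### 1.3. The Optimal Trade-off

Fix $h>0$ and positive weights $\pi_1,\dots,\pi_B$ with sum one. Split $[n]$ into classes $I_b$ of size $\pi_bn+O(1)$. A *graded Gaussian matrix* has independent columns

$$A_j\sim\mathcal N(0,p_bI/m)\quad(j\in I_b),\qquad p_b=e^{-bh}.$$

Algorithm 1 treats the classes from the strongest to the weakest. Its first stage thresholds the row norms of $A^*Y$. The later stages first whiten the measurements, using the columns already found.

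**Algorithm 1** Whitened Row Thresholding (WRT)

**Input:** $Y$, $A$, $k$, $\sigma$, the classes, and a constant $\theta'$
**Output:** an index set $T$, initially empty

For $b=1,\dots,B$:

1. $C=A_TA_T^*+\big(\sigma^2+\frac km\sum_{d\ge b}\pi_dp_d\big)I$ (estimate the covariance)
2. $\tau=p_b\operatorname{tr}(C^{-1})/m$ (set the scale)
3. $T=T\cup\{j\in I_b:\|A_j^*C^{-1}Y\|_2^2>(1+\theta')r\tau\}$ (threshold the row norms)

**Definition 1.1.** Let $\varphi(\theta)=\theta-\log(1+\theta)$. For $\theta>0$ put

$$\kappa(x)=\begin{cases}\theta e^x,&x\le0,\\[1mm] \dfrac{\theta e^x}{1+\theta e^x},&x>0,\end{cases}\qquad \omega(x)=\frac{1+\theta}{\theta^2}\kappa'(x)\quad(x\ne0),$$

and $M(\theta)=\min_{|\gamma|<1}\int_{\mathbb R}\omega(x)e^{\gamma x}dx$. Let $\theta_*$ solve $M(\theta_*)=1$, and set $c_*=2/\varphi(\theta_*)$.

Given $c$, define $\theta$ by $\varphi(\theta)=2/c$. If $c\le c_*$, set $\alpha(c)=1$. If $c>c_*$, let $\Lambda$ be the least length for which

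$$f(y)=\int_0^\Lambda\omega(y-x)f(x)\,dx,\qquad 0\le y\le\Lambda,\tag{3}$$

is solved by a positive probability density $f$ on $[0,\Lambda]$, and set

$$\alpha(c)=\frac{\theta^2}{1+\theta}f(0).$$

**Remark 1.2.** A true column stands out among $n$ false ones once its signal to interference ratio exceeds $\theta$. While columns of squared norm $e^{-y}$ are being tested, a true column of squared norm $e^{-x}$ uses up $\kappa(y-x)$ of the $m$ dimensions. The density $f$ makes the total the same at every stage.

The main result, stated formally in Theorems 2.2 and 3.8, is that under (2) the least number of measurements over all matrices and all algorithms is

$$m=(\alpha(c)+o(1))\,k.\tag{4}$$

Unequal powers with successive decoding are a classical device in multiple access communication, used for sparse recovery in [14, 15]. Most of our work goes into the lower bound, which assumes nothing about the norms, conditioning or structure of the columns of $A$.

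## 2. Average Case Analysis of WRT

We first check that Definition 1.1 is meaningful and record the properties of $f$, which we extend by zero outside $[0,\Lambda]$.

**Lemma 2.1.** *The root $\theta_*$ exists and is unique, and $0.88<c_*<1.12$. For $c>c_*$, the pair $(\Lambda,f)$ exists and is unique, $f$ is decreasing on $[0,\Lambda]$, and*

$$(\kappa*f)(y)=\alpha(c),\qquad 0\le y\le\Lambda.\tag{5}$$

*Moreover, $\theta/(1+\theta)\le\alpha(c)\le\theta$ and $\alpha(c)<1$ for $c>c_*$, and $\alpha(c)\to1$ as $c\downarrow c_*$.*

*Proof.* For each $x\neq 0$, $\omega(x)$ is strictly decreasing in $\theta$. The integral defining $M$ is jointly continuous and diverges as $\gamma\to\pm1$, locally uniformly in $\theta$. Hence $M$ is continuous and strictly decreasing. Using $\theta e^x\le1+\theta e^x\le(1+\theta)e^x$ for $x>0$ and minimizing over $\gamma$ gives

$$\frac{(2+\theta)^2}{2\theta(1+\theta)}\le M(\theta)\le\frac{(1+\theta)^3}{2\theta^3}.$$

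Thus $1+\sqrt5\le\theta_*\le(2^{1/3}-1)^{-1}$, which gives the bounds on $c_*$.

Let $\theta<\theta_*$. The operator in (3) is compact on $C[0,\Lambda]$, and its kernel is bounded below by a positive constant. By the Krein–Rutman theorem, it has a positive eigenfunction, unique up to scale, whose eigenvalue is the spectral radius $\varrho(\Lambda)$. After rescaling to $[0,1]$, kernels with nearby values of $\Lambda$ have ratio uniformly close to one. So $\varrho$ is continuous, and clearly $\varrho(0+)=0$.

For the minimizing $\gamma$, the function $\omega(x)e^{\gamma x}/M$ is a probability density with mean zero and finite variance. Conjugation by $e^{\gamma x}$ turns the operator into $M$ times the transition operator of a centered random walk killed outside $[0,\Lambda]$. By the central limit theorem, we can choose $N$ such that $M^N>4$ and the $N$-step displacement has each sign with probability at least $1/3$. For large $\Lambda$, the walk strays more than $\Lambda/6$ within $N$ steps with probability at most $1/12$. Started in the middle third of the interval, it therefore survives $N$ steps and ends in the middle third with probability at least $1/4$. Hence $\varrho(\Lambda)\ge M4^{-1/N}>1$, and there is a least $\Lambda$ with $\varrho(\Lambda)=1$.

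The function $\kappa$ jumps by $-\theta^2/(1+\theta)$ at zero, so $(\kappa*f)'=\frac{\theta^2}{1+\theta}(\omega*f-f)=0$ on $(0,\Lambda)$. Since $\kappa=\kappa'$ on the negative axis, $(\kappa*f)(0)=\theta^2f(0)/(1+\theta)$. This proves (5). Taking $y=0$ and $y=\Lambda$ gives the bounds on $\alpha$.

Away from zero we have $\omega'\le\omega$, and $\omega$ jumps by $-(2+\theta)/(1+\theta)$ at zero. Differentiating (3) gives $f'\le-f/(1+\theta)$. Thus $f$ decreases, and

$$f(x)\le(1+\theta)\theta^{-2}e^{-x/(1+\theta)}.$$

Finally, fix $\Lambda_0$ and let $\gamma$ be the minimizer at $\theta_*$. For $\theta$ near $\theta_*$ and any interval of length at most $\Lambda_0$, the spectral radius is at most $\int_{-\Lambda_0}^{\Lambda_0}\omega(x) e^{\gamma x}dx<1$. So $\Lambda\to\infty$ as $\theta\uparrow\theta_*$. By dominated convergence,

$$1-\alpha=\int_0^\Lambda\frac{f(x)\,dx}{1+\theta e^{\Lambda-x}}\to0.\qquad\square$$

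Numerical evaluation of $M$ gives $\theta_*\approx3.68$ and $c_*\approx0.94$. No proof uses these values.

**Theorem 2.2 (WRT Recovery).** *Assume (2) and $m/k\to a\in(\alpha(c),\infty)$. There are $B,h,\pi,\theta'$ and $\sigma_0>0$, depending only on $a$ and $c$, such that the following holds for a graded Gaussian matrix and $0\le\sigma\le\sigma_0$. With probability tending to one, all columns have norm at most one and WRT returns $S$.*

*Proof.* If $c>c_*$, take $f$ from (3). Otherwise take $f=1/\Lambda$ on $[0,\Lambda]$, so that $\kappa*f\le1+\theta/\Lambda<a$ for large $\Lambda$. Put $h=\Lambda/B$ and $\pi_d=\int_{(d-1)h}^{dh}f$. Since $f$ is bounded and $\kappa$ is Lipschitz on each side of zero, for large $B$ we have

$$\max_b\sum_d\pi_d\,\kappa((b-d)h)<a.\tag{6}$$

With high probability $|S\cap I_b|=\pi_bk+o(k)$ for all $b$. Fix such an $S$. It suffices to show that stage $b$ is correct with high probability when run with $T=S\cap(I_1\cup\dots\cup I_{b-1})$.

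With high probability $\|\Sigma\|$, $\|C\|$ and $\|C^{-1}\|$ are $O(1)$. We use the Gaussian Hanson–Wright inequality [16] in the following form. If $j\in I_d$ and $D$ is independent of $A_j$, then with probability at least $1-n^{-2}$,

$$A_j^*DA_j=p_d\operatorname{tr}(D)/m+O\big(\|D\|\sqrt{\log(n)/m}\big).\tag{7}$$

The square root is $o(1)$ by (2). Taking $D=I$ bounds the column norms.

*The value of $\tau$.* Expand $m=\operatorname{tr}(C^{-1}C)$. For $j\in T$, we have $A_j^*C^{-1}A_j=q_j/(1+q_j)$ with $q_j=A_j^*(C-A_jA_j^*)^{-1}A_j$. Removing one column changes $\operatorname{tr}C^{-1}$ by $O(1)$. So (7) gives an equation of Tse–Hanly type [17]:

$$a\Big(1-\frac{\sigma^2\tau}{p_b}\Big)=\sum_{d\ge b}\pi_d\tau e^{(b-d)h}+\sum_{d<b}\pi_d\frac{\tau e^{(b-d)h}}{1+\tau e^{(b-d)h}}+o(1).$$

The sums increase with $\tau$, and by (6) their total is less than $a$ at $\tau=\theta$. Hence there are constants $\sigma_0>0$ and $\theta''>\theta$ such that $\tau\ge\theta''$ with high probability at every stage. Fix $\theta'\in(\theta,\theta'')$.

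The columns indexed by $S\setminus T$ are independent of $C$. Applying (7) to them with $D=C^{-2}$ gives $\operatorname{tr}(C^{-2}(\Sigma-C))=o(m)$, and so

$$p_b\operatorname{tr}(C^{-1}\Sigma C^{-1})/m=\tau+o(1).\tag{8}$$

*True indices.* Let $j\in S\cap I_b$. Given $A$, the entries of $A_j^*C^{-1}Y$ are i.i.d. centered Gaussians. By (7) and (8), their variance is

$$(A_j^*C^{-1}A_j)^2+A_j^*C^{-1}(\Sigma-A_jA_j^*)C^{-1}A_j=\tau^2+\tau+o(1).$$

Missing $j$ thus requires $\chi_r^2/r\le(1+\theta')/(1+\theta'')+o(1)$. This has probability $e^{-\Omega(r)}=o(1/k)$.

*False indices.* A standard Gaussian $m\times r$ matrix $G$ satisfies $\mathbb E\|DG\|\le\|D\|_F+\sqrt r\|D\|$ [18, Prop. 10.1]. Together with Gaussian concentration, (8) and $r=o(m)$, this gives $p_b\|C^{-1}Y\|^2/m\le\tau+o(1)$ with high probability.

For $j\in I_b\setminus S$, the column $A_j$ is independent of $(C,Y)$. Its statistic is therefore stochastically at most $(\tau+o(1))\chi_r^2$. By the Chernoff bound, $j$ is selected with probability at most $\exp(-\frac r2(\varphi(\theta')-o(1)))$. This is $o(1/n)$, since $\varphi(\theta')>2/c$. A union bound completes the proof. $\square$

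## 3. Optimality of WRT

To prove the lower bound, we reveal part of the support and show that $Y$ carries too little information about the rest. Section 3.1 proves a scalar inequality dual to (5). Section 3.2 applies it to bounded random vectors whose quadratic forms concentrate. Section 3.3 reduces an arbitrary sensing matrix to that case.

Until Theorem 3.8 we fix $c>c_*$ and write $\alpha=\alpha(c)$ and $R=\varphi(\theta)=2/c$.

### 3.1. A Scalar Inequality

For $t,s\ge0$ and $0<\eta\le1$, define

$$\psi(t,s)=\log(1+t)+\frac s{1+t},\qquad g_\eta(t,s)=\min\{\psi(\eta t,\eta s),\ \eta(t+s)-R\}-\psi(t,s).$$

Since $f$ decreases, there is a random variable $\zeta\in(0,\Lambda]$ with $\mathbb P(\zeta>x)=f(x)/f(0)$ for $0\le x<\Lambda$. It satisfies $\alpha\mathbb E\zeta=\alpha/f(0)=\theta^2/(1+\theta)$.

**Lemma 3.1.** *Let $\eta=e^{-\zeta}$. There is $\beta=\beta(c)\geq 0$ such that, for all $t,s\ge0$,*

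$$\mathbb Eg_\eta(t,s)+\beta g_1(t,s)\le-\alpha\mathbb E\zeta.$$

*Proof.* Note that $g_1\le0$. Let $\Phi(z)=z-R$ for $z<\theta$ and $\Phi(z)=\log(1+z)$ for $z\ge\theta$. This function is continuous, and $\frac d{dx}\Phi(\theta e^x)=\kappa(x)$ for $x\neq 0$. For $t=\theta e^x\ge\theta$,

$$\Gamma(t):=\mathbb E\Phi(\eta t)-\log(1+t)=-\frac{(\kappa*f)(x)}{f(0)}.$$

By (5), $\Gamma=-\alpha\mathbb E\zeta$ on $[\theta,\theta e^\Lambda]$. Beyond this interval $\Gamma$ decreases, because $\kappa$ increases on $(0,\infty)$.

Suppose $t\ge\theta$. Use the first term of the minimum when $\eta t\ge\theta$, and the second otherwise. With $\Gamma'_+$ denoting the right derivative, this gives

$$\mathbb Eg_\eta(t,s)\le\Gamma(t)+s\Gamma'_+(t)\le-\alpha\mathbb E\zeta.$$

Now suppose $t<\theta$. The identity $\Gamma(\theta)=-\theta^2/(1+\theta)$ says that $\mathbb E\eta=1/(1+\theta)$. Using the second term of each minimum,

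$$\mathbb Eg_\eta(t,s)\le-\alpha\mathbb E\zeta+u(t)-\frac{s(\theta-t)}{(1+\theta)(1+t)},\qquad g_1(t,s)\le-v(t)+\frac{st}{1+t},$$

where

$$u(t)=\int_t^\theta\frac{(\theta-z)\,dz}{(1+\theta)(1+z)},\qquad v(t)=\int_t^\theta\frac{z\,dz}{1+z}.$$

Comparing integrands gives $t\,u/v\le(\theta-t)/(1+\theta)$. Since $u/v$ is also continuous on $[0,\theta)$, it is bounded by some $\beta$. Then $\beta g_1\le(u/v)g_1$, and adding the two bounds proves the claim. $\square$

### 3.2. Regular Vectors

**Definition 3.2.** A random vector $a\in\mathbb R^m$ is *$(K,\epsilon)$-regular*, where $K\ge1\ge\epsilon>0$, if $\|a\|_2^2\le K$, $\|\operatorname{Cov}a\|\le\epsilon$, and

$$\mathbb E|a^*Da-\mathbb Ea^*Da|\le\epsilon\quad\text{for every symmetric $D$ with }\|D\|\le1.$$

Any bounded family of vectors splits into regular pieces at a small cost in entropy. The proof is an entropy increment argument in the spirit of [19, 20].

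**Lemma 3.3.** *Let $(x_j)_{j\in\mathcal D}$ be a finite family in $\mathbb R^m$ with $\|x_j\|_2^2\le K$. There is a partition of $\mathcal D$ into cells $\mathcal C$ such that $x_j$ is $(K,\epsilon)$-regular for $j$ uniform in any cell, and*

$$\sum_{\mathcal C}\frac{|\mathcal C|}{|\mathcal D|}\log\frac{|\mathcal D|}{|\mathcal C|}=O_K\big(\epsilon^{-2}\log(m+2)\big).$$

*Proof.* Lift each $x$ to the unit vector $\tilde x=(x,1,\sqrt{K-\|x\|_2^2})/\sqrt{K+1}$. For a cell, let $P$ be the average of $\tilde x\tilde x^*$, and let $\mathsf H(P)=-\operatorname{tr}P\log P\in[0,\log(m+2)]$.

Linear and quadratic forms in $x$ are quadratic forms in $\tilde x$. So if the cell is not regular, there is a symmetric $D$ with $\|D\|\le1$ and $\mathbb E|\tilde x^*D\tilde x-\operatorname{tr}DP|\ge c_K\epsilon$, where $c_K>0$ depends only on $K$. Split the cell according to the sign of this difference. Averaging over the two parts with their relative sizes, their matrices $P_\pm$ satisfy $\mathbb E\|P_\pm-P\|_1\ge c_K\epsilon$ in trace norm.

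The quantum Pinsker inequality [21] states that $\operatorname{tr}P'(\log P'-\log P)\ge\frac12\|P'-P\|_1^2$ for positive semidefinite matrices of trace one. It gives

$$\mathsf H(P)-\mathbb E\mathsf H(P_\pm)\ge c_K^2\epsilon^2/2.$$

Start from $\mathcal D$ and split until every cell is regular. The process stops because singletons are regular. A uniform index lies at expected depth at most $2\log(m+2)/(c_K\epsilon)^2$ in the resulting binary tree. The entropy of its leaf is at most $\log2$ times this expected depth. $\square$

For independent $(K,\epsilon)$-regular vectors $a_1,\dots,a_k\in\mathbb R^m$ and $U\subset[k]$, put

$$Q_U=I+\sum_{i\notin U}a_ia_i^*+\sum_{i\in U}\mathbb Ea_ia_i^*,\qquad F(U)=\mathbb E\log\det Q_U.$$

The difference $F(U)-F(\emptyset)$ will control the information about the vectors in $U$ when the others are known. The next lemma bounds all these differences with one list of scalars. It is related to the deterministic equivalents of [22], and its treatment of one vector at a time resembles Gurvits's capacity method [23].

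**Lemma 3.4.** *There are $t_i,s_i\ge0$ such that, for all $U\subset[k]$ and $0<\eta\le1$,*

$$F(U)-F(\emptyset)\le m\log\frac1\eta+\sum_{i\notin U}\psi(\eta t_i,\eta s_i)+\sum_{i\in U}\eta(t_i+s_i)-\sum_i\psi(t_i,s_i)+O_K(\sqrt\epsilon\,k).$$

*Proof.* Write $b_i=\mathbb Ea_i$ and $P_i=\operatorname{Cov}a_i$. Implied constants depend only on $K$.

*Replacing one vector.* Let $D$ be a deterministic matrix $\succeq I$ plus a sum of some of the $a_la_l^*$ with $l\ne i$. Put $x=b_i^*D^{-1}b_i$ and $\tau=\mathbb E\operatorname{tr}(P_iD^{-1})\in[0,K]$.

Deleting $a_l$ increases $D^{-1}$ by a rank one matrix which is bounded above both by $I$ and by $(1+K)D^{-1}a_la_l^*D^{-1}$. The resulting changes in $\operatorname{tr}(P_iD^{-1})$ are thus each at most $\epsilon$, and they sum to at most $K(1+K)$. By the Efron–Stein inequality, this trace has variance $O(\epsilon)$. Regularity of $a_i$ now gives

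$$\mathbb E\log\frac{\det(D+a_ia_i^*)}{\det D}=\mathbb E\log(1+x+\tau)+O(\sqrt\epsilon).\tag{9}$$

For deterministic $v,w\in[0,1]$, we also have

$$\mathbb E\log\frac{\det(D+vb_ib_i^*+wP_i)}{\det D}=\mathbb E\log(1+vx)+w\tau+O(\epsilon).\tag{10}$$

Indeed, adding $vb_ib_i^*$ changes $\operatorname{tr}(P_iD^{-1})$ by at most $\epsilon$. When $wP_i$ is then added, the first order expansion of $\log\det$ has error at most $\|P_i\|\operatorname{tr}P_i\le K\epsilon$.

*Lower bound for $F(\emptyset)$.* For $u\in[0,1]^k$ and $v\in[(1+K)^{-1},1]^k$, define

$$\Psi(v,u)=\log\det\Big(I+\sum_iv_i(b_ib_i^*+u_iP_i)\Big)-\sum_i\big(\log v_i+u_i(1-v_i)\big).$$

Fix $u$ and replace the vectors one at a time, using (9) and (10) with $v_i=1/(1+\tau)$ and $w_i=u_iv_i$. This produces a deterministic $v$ with $F(\emptyset)=\Psi(v,u)+O(\sqrt\epsilon k)$. Therefore

$$F(\emptyset)\ge\max_u\min_v\Psi(v,u)-O(\sqrt\epsilon k).$$

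The function $\Psi$ is concave in $u$. It is convex in $(\log v_i)_i$, because by Cauchy–Binet the determinant is a polynomial in $v$ with nonnegative coefficients. The minimax theorem provides a saddle point $(v,u)$. Let $G\preceq I$ be the inverse of the matrix inside the determinant at this point, and set

$$s_i=b_i^*Gb_i,\qquad t_i^\circ=\operatorname{tr}GP_i\le K,\qquad t_i=1/v_i-1.$$

The partial derivatives there are

$$\partial_{u_i}\Psi=v_i(1+t_i^\circ)-1,\qquad\partial_{\log v_i}\Psi=v_i\big(s_i+u_i(1+t_i^\circ)\big)-1.$$

If the first were positive, then $u_i=1$ and the second would be positive too. This would force $v_i=1/(1+K)$, contradicting $t_i^\circ\le K$. Hence $t_i^\circ\le t_i$, and $u_i=0$ when this inequality is strict. Using $m=\operatorname{tr}G+\sum_iv_i(s_i+u_it_i^\circ)$, we obtain

$$F(\emptyset)\ge-\log\det G-m+\operatorname{tr}G+\sum_i\psi(t_i,s_i)-O(\sqrt\epsilon k).\tag{11}$$

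*Upper bound for $F(U)$.* Replace the vectors with $i\notin U$ one at a time. Now take $v=1/(1+\eta t_i)$, with $w_i=1$ if $\tau>\eta t_i$ and $w_i=0$ otherwise. Then

$$\log(1+x+\tau)\le\log(1+vx)+w_i\tau+\log(1+\eta t_i)-w_i\eta t_i.$$

So (9) and (10) give

$$F(U)\le\log\det D_U+\sum_{i\notin U}\big(\log(1+\eta t_i)-w_i\eta t_i\big)+O(\sqrt\epsilon k),$$

where

$$D_U=I+\sum_{i\notin U}\Big(\frac{b_ib_i^*}{1+\eta t_i}+w_iP_i\Big)+\sum_{i\in U}(b_ib_i^*+P_i).$$

Apply $\log\det D_U\le-\log\det(\eta G)-m+\eta\operatorname{tr}(GD_U)$. Use $t_i^\circ\le t_i$ and $\eta\operatorname{tr}G\le\operatorname{tr}G$, and subtract (11). $\square$

**Corollary 3.5.** *With $\mu=\mathbb E\zeta/(1+\beta)>0$,*

$$\min_U\big(F(U)-F(\emptyset)-R|U|\big)\le\mu(m-\alpha k)+O_K(\sqrt\epsilon\,k).$$

*Proof.* By Lemma 3.4, for each $\eta$ the minimum is at most $m\log(1/\eta)+\sum_ig_\eta(t_i,s_i)+O_K(\sqrt\epsilon k)$. Average this over $\eta=e^{-\zeta}$, add $\beta$ times the case $\eta=1$, and apply Lemma 3.1. $\square$

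It matters below that $\mu$ does not depend on $K$. We also need a deviation bound with an arbitrarily large exponent.

**Lemma 3.6.** *Given $K,\gamma,C_0>0$, the following holds for all sufficiently small $\epsilon$. For at most $k$ independent $(K,\epsilon)$-regular vectors and any fixed $U$,*

$$\log\frac{\det Q_U}{\det Q_\emptyset}+\operatorname{tr}(Q_U^{-1}Q_\emptyset)-m\le F(U)-F(\emptyset)+\gamma k\tag{12}$$

*with probability at least $1-3e^{-C_0k}$.*

*Proof.* As a function of one vector $a_i$, each log determinant is a constant plus $\log(1+a_i^*Da_i)$, where $0\preceq D\preceq I$ is independent of $a_i$. Given $Q_U$, the trace minus $m$ is a sum over $i\in U$ of independent centered quadratic forms with matrix $Q_U^{-1}\preceq I$.

After centering, each of the three terms is therefore a sum of at most $k$ martingale differences $\xi$, with $|\xi|\le K$ and conditional mean of $|\xi|$ at most $2\epsilon$. The conditional mean of $e^{\pm\lambda\xi}$ is at most $1+2\epsilon\lambda e^{\lambda K}$. Take $\lambda=3(C_0+1)/\gamma$, require $2\epsilon\lambda e^{\lambda K}\le1$, and apply Markov's inequality to each term at level $\gamma k/3$. $\square$

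### 3.3. Arbitrary Sensing Matrices

Let $A\in\mathbb R^{m\times n}$ be arbitrary, with $m\le k$, and let $\sigma>0$. Draw $j_1,\dots,j_k$ independently and uniformly from $[n]$. Put $a_i=A_{j_i}$ and $\Sigma=\sigma^2I+\sum_ia_ia_i^*$.

The next lemma divides nearly all these columns into two groups. Those in $H$ use about one dimension each. Those in $L$ lie in an ellipsoid that can be described with $O(k)$ bits. The exchangeability argument in Step 3 is from Cohen et al. [24].

**Lemma 3.7.** *For $\gamma\in(0,1)$ there is $C=C(\gamma)\geq 1$ with the following property. There is a random family $\mathcal W$ of at most $e^{Ck}$ positive semidefinite matrices, independent of $(j_i)$, such that with probability at least $1-\gamma-C2^{-k}$ some $W\in\mathcal W$ and disjoint $H,L\subset[k]$ satisfy:*

*(a) $|H|+|L|\ge(1-3\gamma)k$;*

*(b) $a_ia_i^*\preceq W$ for all $i\in L$;*

*(c) $\operatorname{tr}(\Sigma^{-1}W)\le Ck$;*

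*(d) $x^*Wx\le\gamma\sum_{i\in H}(a_i^*x)^2$ on a subspace of dimension at least $|H|-2\gamma k$.*

*Proof.* For $\lambda\in(0,1/2]$, put $q=\lceil8/(\gamma^2\lambda)\rceil$ and choose an integer $b$ with $(4/b)^{\gamma/q}\le1/8$. Set

$$C_\lambda=2qb/\lambda,\qquad z=\gamma^2/(2C_\lambda),\qquad\lambda^+=z/q.$$

Starting from $1/2$, iterate $\lambda\mapsto\lambda^+$ to obtain $\lceil1/\gamma\rceil$ scales. For each scale, independently draw a uniform coloring of $[k]$ with $q$ colors, and $2k$ batches of $bk$ i.i.d. uniform indices from $[n]$. Let $\mathcal W$ contain, for each scale, all sums of $q$ matrices of the form $\sum_jA_jA_j^*$, where $j$ runs over part of one batch. This family has size $e^{O_\gamma(k)}$.

*Step 1: a gap in the leverages.* The leverage $\ell_i=a_i^*\Sigma^{-1}a_i$ satisfies

$$(1-\ell_i)^{-1}=1+a_i^*(\Sigma-a_ia_i^*)^{-1}a_i.\tag{13}$$

The intervals $[\lambda^+,\lambda)$ are disjoint, so one of them contains at most $\gamma k$ of the numbers $1-\ell_i$. Take the first such scale, and put

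$$H=\{i:1-\ell_i<\lambda^+\},\qquad L_0=\{i:1-\ell_i\ge\lambda\}.$$

For $J\subset[k]$, define

$$\Sigma_{H,J}=\sigma^2I+z\sum_{i\in H\setminus J}a_ia_i^*+\sum_{i\notin H\cup J}a_ia_i^*\ \preceq\ \Sigma.$$

By (13), each $\sqrt z\,a_i$ with $i\in H\setminus J$ has leverage at least $1-\lambda^+/z=1-1/q$ in $\Sigma_{H,J}$.

*Step 2: deleting a color class.* Condition on $(j_i)$. For $i\notin H\cup J$, put $\ell_i^J=a_i^*\Sigma_{H,J}^{-1}a_i\ge\ell_i$. The sum of all leverages in $\Sigma_{H,J}$ is $m-\sigma^2\operatorname{tr}\Sigma_{H,J}^{-1}$, which is at most the corresponding sum for $\Sigma$. Hence

$$\sum_{i\notin H\cup J}(\ell_i^J-\ell_i)\le|J|+k/q.$$

Let $J(i)$ be the color class of $i$. The set $J(i)\setminus\{i\}$ has the law of the first color class conditioned to omit $i$. Averaging over the coloring therefore gives

$$\mathbb E\sum_{i\notin H}\big(\ell_i^{J(i)\setminus\{i\}}-\ell_i\big)\le\frac{2k/q}{1-1/q}\le\frac{4k}q.$$

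The expected number of terms above $\lambda/2$ is at most $\gamma^2k$. By Markov's inequality and (13), with probability at least $1-\gamma$, all but $\gamma k$ of the indices $i\in L_0$ satisfy $j_i\in\mathcal T_{H,J(i)}$, where

$$\mathcal T_{H,J}=\{j\in[n]:A_j^*\Sigma_{H,J}^{-1}A_j\le2/\lambda\}.$$

*Step 3: finding the ellipsoid.* In this step the scale, the set $H\subset[k]$ and the color class $J$ are arbitrary and fixed. Then $\mathcal T=\mathcal T_{H,J}$ is independent of the batches and of $(j_i)_{i\in J}$. For one batch, let $W'$ be the sum of $A_jA_j^*$ over its members in $\mathcal T$. Say that $j\in\mathcal T$ is *missed* if $A_jA_j^*\not\preceq W'$.

In any finite family $(x_l)$ in $\mathbb R^m$, the numbers $x_l^*(\sum_ix_ix_i^*)^\dagger x_l$ sum to at most $m$. If such a number is at most $1/2$, then $x_lx_l^*\preceq\sum_{i\ne l}x_ix_i^*$. By exchangeability, a fresh uniform index is therefore missed with probability at most $2m/(bk+1)\le2/b$.

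So a batch misses at most $4n/b$ indices with probability at least $1/2$. Except with probability $4^{-k}$, some batch does so. Let $W_{H,J}$ be the matrix of the first one. The probability that it misses more than $\gamma k/q$ of the $j_i$ with $i\in J$ is at most $2^k(4/b)^{\gamma k/q}\le4^{-k}$.

By a union bound, these conclusions hold for all scales, all $H$ and all color classes, except with probability $O_\gamma(2^{-k})$.

*Step 4: conclusion.* Return to the scale and the set $H$ of Step 1. Let $W=\sum_JW_{H,J}$, summed over the $q$ color classes, and let $L=\{i\in L_0:a_ia_i^*\preceq W\}$. Each of Steps 1–3 discards at most $\gamma k$ indices, so (a) and (b) hold. The definition of $\mathcal T_{H,J}$ gives $\operatorname{tr}(\Sigma_{H,\emptyset}^{-1}W)\le C_\lambda k$, which implies (c).

The same trace bound shows that $x^*Wx\le(C_\lambda/\gamma)\,x^*\Sigma_{H,\emptyset}x$ on a subspace of codimension at most $\gamma k$. Next, the matrix

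$$\Sigma_{H,\emptyset}^{-1/2}\Big(z\sum_{i\in H}a_ia_i^*\Big)\Sigma_{H,\emptyset}^{-1/2}\preceq I$$

has rank at most $|H|$ and, by Step 1, trace at least $|H|-k/q$. At least $|H|-2k/q$ of its eigenvalues are thus at least $1/2$. So $x^*\Sigma_{H,\emptyset}x\le2z\sum_{i\in H}(a_i^*x)^2$ on a subspace of dimension at least $|H|-\gamma k$. Intersecting the two subspaces gives (d). $\square$

**Theorem 3.8 (Optimality).** *Let $c>0$ and $k\to\infty$, with $\log k=o(\log n)$ and*

$$\limsup r/\log n\le c,\qquad\limsup m/k<\alpha(c).$$

*There is $\rho>0$ such that, for any matrices $A\in\mathbb R^{m\times n}$, any noise levels $\sigma\ge0$, and any algorithm returning a set $\hat S$ of $k$ indices,*

$$\mathbb P\big\{|\hat S\cap S|\ge(1-\rho)k\big\}\to0.$$

*Proof.* *Reductions.* Additional columns of $Y$ can only help. If $c\le c_*$, Lemma 2.1 lets us replace $c$ by a number slightly above $c_*$. We may thus assume that $c>c_*$, $r\sim c\log n$, and $m\le(\alpha-\Delta)k$ for some $\Delta>0$.

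We may also assume $\sigma>0$, because all estimates below are uniform in $A$ and $\sigma$. Indeed, for fixed $n$, the decision probabilities of a noiseless algorithm can be approximated in $L^1$ by continuous functions of $Y$. The success probability of the resulting algorithm is continuous at $\sigma=0$.

Since $k^2/n\to0$, we may generate the support from i.i.d. indices $j_1,\dots,j_k$, as above. Put $\rho=\mu\Delta/(6R)$ and fix a small $\gamma\le\rho$. Take $C$ and $\mathcal W$ from Lemma 3.7, and set

$$\delta=\gamma/C,\qquad K=1/\delta,\qquad\epsilon=\big(\log(k+2)/\log n\big)^{1/4}\to0.$$

*A fixed label.* Condition on $\mathcal W$. A *label* is a pair $(W,L)$ with $W\in\mathcal W$ and $L\subset[k]$. There are at most $e^{(C+1)k}$ labels. Fix one, condition on $(j_i)_{i\notin L}$, and define

$$N=\sigma^2I+\delta W+\sum_{i\notin L}a_ia_i^*,\qquad\mathcal D=\{j:A_jA_j^*\preceq W\},\qquad x_j=N^{-1/2}A_j.$$

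Then $\|x_j\|_2^2\le K$ on $\mathcal D$. Partition $\mathcal D$ by Lemma 3.3. The entropy of this partition is $o(\log n)$.

Call a cell *small* if it has fewer than $n^{1-\gamma}$ elements. The small cells contain $o(n)$ indices in total. This is immediate if $|\mathcal D|\le n^{1-\gamma/2}$, and otherwise it follows from the entropy bound and Markov's inequality. So more than $\gamma k$ of the $j_i$ with $i\in L$ fall in small cells with probability at most $2^ko(1)^{\gamma k}$.

Call the label *valid* if $j_i\in\mathcal D$ for all $i\in L$. Condition on validity and on the cell $\mathcal C_i$ of each such $j_i$. The vectors $(x_{j_i})_{i\in L}$ are now independent and $(K,\epsilon)$-regular. Define $Q_U$ and $F$ from these vectors. Let $U\subset L$ minimize $F(U)-R|U|$, with ties broken by a fixed rule, and put $Q=N^{1/2}Q_UN^{1/2}$. Note that $N^{1/2}Q_\emptyset N^{1/2}=\Sigma+\delta W$.

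Apply Lemma 3.6 with $C_0=C+2$ and take a union bound. With probability $1-o(1)$, *every* valid label satisfies (12) and has at most $\gamma k$ indices in small cells.

*The label supplied by Lemma 3.7.* This label is valid by (b). Let $V$ be the image under $N^{1/2}$ of the subspace in (d). Since $N\succeq\sum_{i\in H}a_ia_i^*$, the projection onto $V$ of each $x_j$ with $j\in\mathcal D$ has squared norm at most $\gamma$.

Let $F^\circ$ be the function $F$ for the projections onto $V^\perp$, which are still regular. Fischer's determinant inequality gives $F(U')\le F^\circ(U')+\gamma k$ for all $U'$. Also $F(\emptyset)\ge F^\circ(\emptyset)$, because Schur complements of a matrix $\succeq I$ are $\succeq I$. By (a), (d) and $\alpha\le1$,

$$\dim V^\perp-\alpha|L|\le m-\alpha k+5\gamma k.$$

Corollary 3.5 therefore gives

$$F(U)-F(\emptyset)\le R|U|-\mu\Delta k+(5\mu+1)\gamma k+o(k).\tag{14}$$

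Let $p_D$ be the density of $r$ independent $\mathcal N(0,D)$ columns, and put $\iota=\log(p_\Sigma(Y)/p_Q(Y))$. Given the indices and the auxiliary randomness, $\iota$ has mean

$$\frac r2\Big(\log\frac{\det Q}{\det\Sigma}+\operatorname{tr}(Q^{-1}\Sigma)-m\Big).$$

By (c), $\log\det(\Sigma+\delta W)-\log\det\Sigma\le\delta Ck=\gamma k$. The expression in parentheses is thus at most the left side of (12) plus $\gamma k$.

The conditional variance of $\iota$ is $\frac r2\operatorname{tr}((Q^{-1}\Sigma-I)^2)$. This is $O(rk^2)$, since $\operatorname{tr}(Q^{-1}\Sigma)\le m+Kk$. Now combine (12), (14), Chebyshev's inequality and $rR/2\sim\log n$. For all sufficiently small $\gamma$, with probability at least $1-\gamma-o(1)$, some valid label has at most $\gamma k$ indices in small cells and satisfies

$$p_\Sigma(Y)\le n^{|U|-5\rho k}p_Q(Y).\tag{15}$$

*Counting.* We finish with a change of measure, as in [25]. Fix a label once more. Condition on $(j_i)_{i\notin L}$, on validity and the cells, and on $(j_i)_{i\in L\setminus U}$. Then $Q$ is fixed, and $(j_i)_{i\in U}$ is uniform on $\prod_{i\in U}\mathcal C_i$. If at most $\gamma k$ of these cells are small, the product has at least $n^{|U|-2\gamma k}$ elements.

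For a given output $\hat S$, at most $(2k)^kn^{\rho k}$ tuples $(j_i)_{i\in U}$ have all but $\rho k$ of their entries in $\hat S$. Integrating against $p_Q$, the probability that (15) holds and the algorithm succeeds is at most

$$\frac{n^{|U|-5\rho k}\,(2k)^kn^{\rho k}}{n^{|U|-2\gamma k}}\le(2k)^kn^{-2\rho k}.$$

Since $\log k=o(\log n)$, the sum of this bound over all labels is $o(1)$. The success probability is therefore at most $\gamma+o(1)$. As $\gamma$ is arbitrarily small and $\rho$ does not depend on it, the theorem follows. $\square$

## 4. Comparison with Standard Gaussian Matrices

The scaling of the columns in Theorem 2.2 cannot be replaced by a better algorithm.

**Proposition 4.1.** *Assume (2) and $m/k\to a\in(0,1)$, and let $A$ have i.i.d. centered Gaussian entries. If some algorithm identifies $S$ with probability tending to one, then*

$$c\,\big(a+(1-a)\log(1-a)\big)\ge2.$$

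*In particular, $c>2$.*

*Proof.* We may take $\sigma=0$ and entries of variance one. Each entry of $Y$ then has variance $k$. Fano's inequality and the Gaussian maximum entropy bound give

$$(1-o(1))k\log n\le I(S;Y\mid A)\le\frac r2\big(m\log k-\mathbb E\log\det A_SA_S^*\big).$$

The determinant is distributed as a product of independent variables $\chi^2_{k-j}$, $0\le j<m$. Since $\mathbb E\log\chi^2_d=\log d+O(1/d)$, the right side equals $\frac{rk}2\big(-\int_0^a\log(1-x)\,dx+o(1)\big)$. $\square$

Thus for $c_*<c\le2$, WRT works at a fixed ratio $m/k<1$, while even exhaustive search with a standard Gaussian matrix does not.

## 5. Conclusion

For very sparse Gaussian signals of logarithmic rank, (4) gives the exact asymptotic number of measurements needed to identify the support. Up to rank $c_*\log n$, one measurement per nonzero row is asymptotically necessary and sufficient. Past that rank fewer are needed, and Lemma 2.1 shows that $\alpha(c)\sim2/\sqrt c$ as $c\to\infty$. The whole curve is attained by a fixed number of thresholding steps. Once the sensing matrix may be designed, whitening and thresholding therefore extract all the benefit that rank offers in this regime.

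The lower bound uses $\log k=o(\log n)$ to make the cost of the partition in Lemma 3.3 negligible. The optimal constant when $k$ is a fixed power of $n$ is not determined here.
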